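\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Div}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{What Does Clipping Erase?\\ From Positive PMI Matrices Back to Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before it factorizes the pointwise mutual information (PMI) matrix of a graph, the NetMF variant of DeepWalk replaces every negative entry by zero. Known exact inversion results omit this clipping step, and we ask what it erases. We prove that in a simple graph of maximum degree $\Delta$, at most $5\Delta^2$ edges have non-positive PMI, whatever the number of nodes and the window size $T$. When $T$ is odd and the degrees are known, a convex program recovers the graph from the full clipped matrix up to $O(\Delta^2)$ edges, and exactly if $T\Delta^2$ is less than the volume. The same data determine every conductance up to a constant factor and an additive $O(1/T)$. These recovery results extend to even $T$ if the random walk has no eigenvalue below an explicit threshold. The error $\Delta^2$ and the range of exact recovery are both optimal up to constants, even if the graph is only wanted up to isomorphism. Finally, for each fixed $T\ge4$, it is NP-complete to decide whether a matrix is the clipped matrix of a simple graph with given degrees.
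\end{abstract}

\section{Introduction}

DeepWalk \citep{perozzi} embeds the nodes of a graph using their co-occurrences in random walks, within a window of $T$ steps. It implicitly factorizes a PMI matrix, and NetMF \citep{qiu} makes the factorization explicit. \citet{backwards} proposed to find out what these embeddings encode by inverting them. They prove that, as $T\to\infty$, the PMI matrix and the volume determine a connected, non-bipartite graph whose adjacency matrix has full rank. If the degrees are given, their formula needs no rank assumption.

Two lossy steps separate that matrix from a NetMF embedding. First, the negative entries are \emph{clipped} to zero, which gives the positive PMI (PPMI) matrix. Then the result is truncated to low rank. The second loss vanishes as the dimension grows, but the first does not. Clipping can discard almost all entries of the matrix, including entries that correspond to edges.

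\spara{Problem definition.} Our question is the following.

\begin{quotation}
\noindent How much of a graph is lost by clipping, and hence by NetMF in every dimension?
\end{quotation}

\noindent To isolate this loss, we suppose that the whole PPMI matrix is available. As in the analytical algorithm of \citet{backwards}, the degrees are part of the input.

\begin{problem}[Clipped Inversion]\label{prob:inv}
Given $T$, the degrees of $G$ and its PPMI matrix, efficiently find a graph that is close to $G$, or one that has exactly these degrees and this matrix.
\end{problem}

\begin{problem}[Clipped Ambiguity]\label{prob:amb}
If two graphs have the same degrees and the same PPMI matrix, by how much can their edges and their conductances differ?
\end{problem}

\spara{Our contributions.} Let $G$ be a simple graph with $n$ nodes, maximum degree $\Delta$ and volume $v_G$.

\begin{itemize}
\item At most $5\Delta^2$ edges are clipped, for every $n$ and $T$ (Theorem~\ref{thm:count}). A bound that grows linearly with $T$ is immediate. Ours does not depend on $T$, so it survives in the long-window regime of the known inversion theorem.

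\item For odd $T$, a convex program recovers $G$ in time $\mathrm{poly}(n,T)$ up to $O(\Delta^2)$ edges, and exactly when $T<v_G/\Delta^2$ (Theorem~\ref{thm:invert}). The input also determines $\phi(U)+1/T$ up to an absolute constant factor for every set $U$, where $\phi$ is conductance (Theorem~\ref{thm:cuts}). For even $T$ the same holds among graphs whose random walk has no eigenvalue below $-(4T+2)^{-1/T}$. Each such eigenvalue costs a further $O(\Delta^2)$ edges.

\item Once $T\ge52\,v_G/\Delta^2$, graphs with the same degrees and PPMI matrix can be $\Omega(\Delta^2)$ edits away from being isomorphic (Theorem~\ref{thm:pairs}). Some such pairs have the same NetMF embeddings for all windows and all dimensions, yet differ in a constant fraction of their edges under every relabeling.

\item Exact inversion over simple graphs is NP-complete for each fixed $T\ge4$, including the usual $T=10$ (Theorem~\ref{thm:hard}). For odd $T$ it can be done in time $n^{O(\Delta^2)}\mathrm{poly}(T)$.
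\end{itemize}

\section{Related work}

\spara{Graph recovery from embeddings.} The closest work is that of \citet{backwards}, whose theorem rests on the limiting PMI matrix computed by \citet{infinite}. For the clipped, low-rank matrix they give two algorithms, one of them based on non-convex optimization, and evaluate them experimentally. \citet{zhang} carry this program over to PageRank-based embeddings. Their exact recovery theorem also concerns an unclipped limit. \citet{nguyen} recover edges from truncated Laplacian eigenvectors under a separation condition. \citet{chuang} characterize the block models that have identical limiting embeddings under a logistic loss, where the ambiguity comes from the use of inner products. For word embeddings, \citet{salle} study the role of negative PMI empirically. We know of no earlier bound on what clipping erases from a graph.

\spara{Sources of our techniques.} Recovering a sparse matrix from the entries of its inverse on the support is covariance selection \citep{dempster}. \citet{zwiernik} extends this to other matrix functions by Bregman projection, and \citet{slawski} study a sign-constrained version. Our convex program is of this type, and its exactness when no edge is clipped follows the same reasoning. The new ingredient is Lemma~\ref{lem:key}, which bounds the damage when edges are clipped. It uses the familiar expansion of a log-determinant over closed walks \citep{lejan}. Our examples are rooted products \citep{godsil} built on the cospectral pair of \citet{shrikhande}. Our reduction is in the spirit of the hardness proofs for second-order degree sequences by \citet{erdos}.

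\spara{DeepWalk and NetMF.} Graphs are undirected, have non-negative weights and have no isolated nodes. A \emph{simple} graph is unweighted and loopless. Let $A$ be the adjacency matrix, $D=\mathrm{diag}(d_i)$ the degree matrix, $v_G=\sum_id_i$ and $P=D^{-1}A$. NetMF with window $T$ factorizes
\[
M_T=\log\max(1,K_T),\qquad\text{where}\quad K_T=\frac{v_G}{T}\sum_{r=1}^TP^rD^{-1},
\]
and the logarithm and maximum act entrywise. A pair $(i,j)$ is \emph{clipped} if $K_T(i,j)\le1$.

We work with $N=D^{-1/2}AD^{-1/2}$. The unit vector $u$ with $u_i=\sqrt{d_i/v_G}$ satisfies $Nu=u$. Put $\Pi=uu^\top$ and $f_T(x)=x+x^2+\dots+x^T$. The matrix $X_T=f_T(N-\Pi)=f_T(N)-T\Pi$ has entries
\begin{equation}\label{eq:X}
X_T(i,j)=T\,u_iu_j\,\bigl(K_T(i,j)-1\bigr).
\end{equation}
Given the degrees, knowing $M_T$ is therefore the same as knowing the entrywise positive part $X_T^+$.

\section{Proposed method}

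We first show that the clipped edges form a small perturbation of the graph, as measured by a suitable divergence. We then invert $M_T$ by minimizing that divergence.

Let $\mathcal Z$ be the set of symmetric, entrywise non-negative matrices $Z$ with $Zu\le u$. It contains $N$, and every matrix obtained from $N$ by zeroing a symmetric set of entries. For $Z\in\mathcal Z$, the eigenvalues of $Z$ and of $Z-\Pi$ lie in $[-1,1]$. To see this, choose a diagonal $R\ge0$ with $(Z+R)u=u$. By Perron--Frobenius, $Z+R$ has spectral radius $1$. It dominates $Z$ and $Z-R$ entrywise in absolute value, so their spectral radii are at most $1$. Hence $I+Z\succeq\frac12(I+Z+R)\succeq\Pi$.

For $g\in C^2[-1,1]$ and $Z,Z'\in\mathcal Z$, define the Bregman divergence
\[
\Div_g(Z\,\|\,Z')=\tr g(Z-\Pi)-\tr g(Z'-\Pi)-\ip{Z-Z'}{g'(Z'-\Pi)},
\]
where $g$ acts on eigenvalues and $\ip{\cdot}{\cdot}$ is the trace inner product. If $(\lambda_a,y_a)$ and $(\lambda'_b,y'_b)$ are orthonormal eigenpairs of $Z-\Pi$ and $Z'-\Pi$, then
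\[
\Div_g(Z\,\|\,Z')=\sum_{a,b}(y_a^\top y'_b)^2\,\bigl[g(\lambda_a)-g(\lambda'_b)-g'(\lambda'_b)(\lambda_a-\lambda'_b)\bigr].
\]
This gives Klein's inequality: $g_1''\le g_2''$ implies $\Div_{g_1}\le\Div_{g_2}$. In particular, $g''\ge c$ implies $\Div_g(Z\,\|\,Z')\ge\frac c2\norm{Z-Z'}_F^2$.

\subsection{Counting Clipped Edges}

Let $F_T(x)=\sum_{r=2}^{T+1}x^r/r$, so that $F_T'=f_T$ and
\begin{equation}\label{eq:deriv}
F_T''(x)=\sum_{r=1}^Trx^{r-1}=\frac{1-(T+1)x^T+Tx^{T+1}}{(1-x)^2}.
\end{equation}
For odd $T$ this is at least $(1-x)^{-2}$ on $[-1,0]$ and at least $1$ on $[0,1]$, so $F_T''\ge1/4$ throughout. For a symmetric set $S$ of pairs, let $N_S$ agree with $N$ on $S$ and vanish elsewhere. Appendix~\ref{app:key} proves our main estimate.

\begin{lemma}\label{lem:key}
For every graph, every odd $T$ and every symmetric set $S$ of pairs,
\[
\Div_{F_T}(N-N_S\,\|\,N)+\tfrac38\norm{N_S}_F^2\;\le\;4+\ip{N_S}{X_T}.
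\]
\end{lemma}

For the rest of this section, $T$ is arbitrary, $S$ is the set of clipped pairs, $B=N-N_S$, and $T'$ is the largest odd integer not exceeding $T$. By \eqref{eq:X}, $\ip{N_S}{X_T}\le0$. If $T$ is even, then $X_{T'}=X_T-N^T+\Pi$, where $N^T$ is the $T$-th power of $N$ and has non-negative entries. In both cases $\ip{N_S}{X_{T'}}\le\ip{N}{\Pi}=1$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:five}
\Div_{F_{T'}}(B\,\|\,N)+\tfrac38\norm{N_S}_F^2\le5.
\end{equation}
The divergence is at least $\frac18\norm{N_S}_F^2$, so we have proved the following.

\begin{theorem}[Few Edges Are Clipped]\label{thm:count}
For every graph and every window $T$, the clipped pairs satisfy $\norm{N_S}_F^2\le10$. For a simple graph this says that
\[
\sum_{\text{clipped edges }\{i,j\}}\frac1{d_id_j}\le5,
\]
so at most $5\Delta^2$ edges are clipped.
\end{theorem}

For comparison, the trivial estimate $N_{ij}\le Tu_iu_j$ on $S$ gives $\norm{N_S}_F^2\le T$. It also shows that a simple graph with $T\Delta^2<v_G$ has no clipped edge.

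\spara{Infinite windows.} Let $G$ be simple, connected and non-bipartite, with stationary distribution $\pi$ and hitting times $\tau_j$. For $i\ne j$, the fundamental matrix identities of \citet[Section 2.2]{aldous} give $X_T(i,j)/(u_iu_j)\to1+\E_\pi\tau_j-\E_i\tau_j$. Apply Lemma~\ref{lem:key} to the edges on which this limit is non-positive, and let $T\to\infty$. It follows that at most $4\Delta^2$ edges $\{i,j\}$ satisfy $\E_i\tau_j\ge\E_\pi\tau_j+1$, however large the graph is.

\subsection{Convex Approach}

For even $T$ the function $F_T$ is not convex near $-1$, so we modify it there. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and
\[
\Phi''(x)=F_T''(x)\ \text{ on }[0,1],\qquad \Phi''(x)=\max\Bigl(F_T''(x),\frac1{2(1-x)^2}\Bigr)\ \text{ on }[-1,0].
\]
For odd $T$ we have $\Phi=F_T$, and we set $\nu_T(G)=0$. For even $T$, let $\nu_T(G)$ be the number of eigenvalues of $P$ below $-\rho_T$, where $\rho_T=(4T+2)^{-1/T}$. For example, $\rho_{10}\approx0.69$. Since $\rho_T\to1$, a connected non-bipartite graph has $\nu_T(G)=0$ for all large $T$.

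\begin{lemma}\label{lem:phi}
On $[-1,1]$ we have $\frac18\le\Phi''\le T^2$ and $\Phi''(x)\ge\frac12(1+1/T-x)^{-2}$. Moreover $\Div_\Phi(B\,\|\,N)\le15$, and $E=X_T-\Phi'(N-\Pi)$ satisfies $\norm{E}_F^2\le\nu_T(G)/4$.
\end{lemma}

\begin{proof}
The bounds $\frac18\le\Phi''\le T^2$, and the next bound on $[-1,0]$, follow from the definition and \eqref{eq:deriv}. For $x\in[0,1]$ and an integer $m\ge1$ we have $x^m\le e^{-m(1-x)}\le1/(1+m(1-x))$, and so
\begin{equation}\label{eq:geom}
1+x+\dots+x^{m-1}\ge\frac1{1+1/m-x}.
\end{equation}
The polynomial $(1+\dots+x^{T-1})^2$ has coefficients $1,2,\dots,T,\dots,2,1$, so it is at most $2F_T''(x)$ on $[0,1]$. With \eqref{eq:geom}, this completes the bounds on $\Phi''$.

For odd $T$ the remaining claims follow from \eqref{eq:five} and $E=0$. Let $T$ be even. On $[-1,0]$, \eqref{eq:deriv} gives $\Phi''\le(1-x)^{-2}\le F_{T-1}''$. On $[0,1]$, we have $\Phi''=F_{T-1}''+Tx^{T-1}\le3F_{T-1}''$. Thus \eqref{eq:five} gives $\Div_\Phi(B\,\|\,N)\le15$. The numerator in \eqref{eq:deriv} is at least $1/2$ on $[-\rho_T,0]$, so $\Phi'=f_T$ on $[-\rho_T,1]$. On $[-1,0]$, both $\Phi'(x)$ and $f_T(x)=x(1-x^T)/(1-x)$ lie between $x/(1-x)\ge-1/2$ and $0$. Hence $E$ has at most $\nu_T(G)$ nonzero eigenvalues, each of absolute value at most $1/2$.
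\end{proof}

Let $\mathcal Z_M$ be the polytope of matrices in $\mathcal Z$ that vanish on all clipped pairs. It contains $B$. We solve
\begin{equation}\label{eq:program}
Z^*=\operatorname*{arg\,min}_{Z\in\mathcal Z_M}\Psi(Z),\qquad\Psi(Z)=\tr\Phi(Z-\Pi)-\ip{Z}{X_T^+}.
\end{equation}
This program depends only on $T$, $D$ and $M_T$. On $\mathcal Z_M$ we have $\ip{Z}{X_T^+}=\ip{Z}{X_T}$, and therefore
\begin{equation}\label{eq:objective}
\Psi(Z)=\Div_\Phi(Z\,\|\,N)-\ip{Z}{E}+\text{const}.
\end{equation}
By Lemma~\ref{lem:phi} and Klein's inequality, $\Psi$ is $\frac18$-strongly convex and $T^2$-smooth. Projected gradient descent thus comes within $\epsilon$ of $Z^*$ in $O(T^2\log(n/\epsilon))$ steps. Each step is one eigendecomposition and one convex quadratic program.

\begin{algorithm}
\caption{Clipped Inversion}\label{alg}
\textbf{input} PPMI matrix $M_T$ of a simple graph, window size $T$, degree matrix $D$\\
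\textbf{output} a simple graph $\tilde G$
\begin{algorithmic}[1]
\State $X_T^+(i,j)\gets Tu_iu_j\,(e^{M_T(i,j)}-1)$ for all $i,j$
\State Find $Z$ with $\norm{Z-Z^*}_F\le1/(4\Delta)$ by projected gradient descent on \eqref{eq:program}
\State \textbf{return} the graph whose edges are the pairs $i\ne j$ with $\sqrt{d_id_j}\,Z_{ij}>1/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Inversion of the PPMI Matrix]\label{thm:invert}
Let $\nu=\nu_T(G)$. Then $\norm{Z^*-N}_F^2\le480(1+\nu)$, and $Z^*=N$ if $\nu=0$ and no edge is clipped. For simple $G$, Algorithm~\ref{alg} runs in time $\mathrm{poly}(n,T)$, and its output differs from $G$ in $O((1+\nu)\Delta^2)$ pairs. The output equals $G$ if $\nu=0$ and $T\Delta^2<v_G$.
\end{theorem}

\begin{proof}
Put $\delta=\norm{Z^*-N}_F$. From $\Psi(Z^*)\le\Psi(B)$, \eqref{eq:objective}, Lemma~\ref{lem:phi} and Theorem~\ref{thm:count},
\[
\frac{\delta^2}{16}\le\Div_\Phi(Z^*\|\,N)\le\Div_\Phi(B\,\|\,N)+\ip{Z^*-B}{E}\le15+(\delta+\sqrt{10})\frac{\sqrt\nu}2\le15+\frac{\delta^2}{32}+4\nu.
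\]
The last step uses that $\nu$ is an integer. This proves the first bound. If $\nu=0$ and no edge is clipped, then $E=0$ and $B=N$, so $\delta=0$.

Every wrongly rounded pair contributes at least $1/(2\Delta^2)$ to $\norm{Z-N}_F^2$, which bounds the number of errors. If $Z^*=N$, then every $\sqrt{d_id_j}\,Z_{ij}$ is within $1/4$ of $A_{ij}$, and there are no errors.
\end{proof}

For odd $T$, all simple graphs with the given degrees and PPMI matrix are within $O(\Delta^2)$ edits of the same output. Their triangle counts therefore agree up to $O(\Delta^3)$, and exhaustive search lists all of them in time $n^{O(\Delta^2)}\mathrm{poly}(T)$.

\spara{Even windows.} For weighted graphs, the dependence on $\nu$ cannot simply be dropped, even without clipping. Let $T$ be even. Since $f_T(-1)=f_T(0)$, there are $-1<\lambda_1<\lambda_2<0$ with $f_T(\lambda_1)=f_T(\lambda_2)$. Fix $c\in(-\lambda_1,1)$. Let $W$ be the adjacency matrix of a $4$-clique whose three perfect matchings have weights $(c+\lambda_1)/2$, $(c+\lambda_2)/2$ and $-(\lambda_1+\lambda_2)/2$. Take $h\ge2$ copies of $W$, and join all pairs in different copies with the weight that makes every degree $1$. Swapping the first two weights in each copy only exchanges $\lambda_1$ and $\lambda_2$ between eigenvectors. This preserves $K_T$ and moves $N$ by $\sqrt{2h}\,(\lambda_2-\lambda_1)$ in Frobenius norm.

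\subsection{Community Structure}

A few edges can change a small cut by a large factor, so Theorem~\ref{thm:invert} does not by itself control conductance. The growth of $\Phi''$ near $1$ supplies what is missing. Let $L_G=D-A$. For a nonempty set $U$ of volume $\mathrm{vol}(U)=\sum_{i\in U}d_i\le v_G/2$, let $\phi_G(U)=\mathbf 1_U^\top L_G\mathbf 1_U/\mathrm{vol}(U)$.

\begin{theorem}[Preservation of Conductance]\label{thm:cuts}
Let $G$ and $G'$ have the same degrees and the same $M_T$, and suppose that $\nu_T(G)=\nu_T(G')=0$, as is always the case for odd $T$. Then, with $C=2450$,
\[
L_G+D/T\preceq C\,(L_{G'}+D/T).
\]
In particular, $\phi_G(U)+1/T\le C\,(\phi_{G'}(U)+1/T)$ for every $U$.
\end{theorem}

\begin{proof}
Both graphs give the same $Z^*$, and $E=0$ for both. Expanding the definitions,
\[
\Div_\Phi(B\,\|\,N)=\Div_\Phi(B\,\|\,Z^*)+\Div_\Phi(Z^*\|\,N)+\ip{B-Z^*}{\Phi'(Z^*-\Pi)-\Phi'(N-\Pi)}.
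\]
The last term is non-negative by \eqref{eq:objective} and the optimality of $Z^*$. So both divergences on the right are at most $15$. In the same way, $\Div_\Phi(Z^*\|\,N')\le15$, where $N'$ belongs to $G'$.

Let $\Lambda(Z)=(1+1/T)I-Z+\Pi$, which is positive definite, and let $\psi(x)=-\log(1+1/T-x)$. Then $\Div_\psi(Z\,\|\,Z')=\sum_\theta(\theta-1-\log\theta)$, summed over the eigenvalues $\theta$ of $\Lambda(Z')^{-1}\Lambda(Z)$. Lemma~\ref{lem:phi} gives $\Div_\psi\le2\Div_\Phi$, and $\theta-1-\log\theta\le30$ forces $\theta\le35$. Hence
\[
\Lambda(B)\preceq35\,\Lambda(Z^*)\preceq35^2\Lambda(N').
\]
The entries of $B-N_S$ equal those of $N$ up to sign, so $B-N_S\preceq I$. This says that $I-N\preceq2(I-B)$. Therefore $\Lambda(N)\preceq2\Lambda(B)\preceq C\Lambda(N')$. We may delete $\Pi$ from both sides, because $u$ is an eigenvector of both $N$ and $N'$ with eigenvalue $1$. Conjugating by $D^{1/2}$ finishes the proof.
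\end{proof}

\section{Limits of recovery}

Our examples consist of a graph $H$ on a set of \emph{hubs}, with a tree attached to each hub. The tree together with its hub is a \emph{branch}. If $x$ and $y$ lie in the branches of distinct hubs $a$ and $b$, then
\begin{equation}\label{eq:cross}
K_T(x,y)\le K_T(a,y)\le K_T(a,b).
\end{equation}
The first inequality holds because a walk from $x$ must reach $a$ before it can visit $y$. The second follows in the same way from the symmetry of $K_T$. So if all pairs of distinct hubs are clipped, then $M_T$ is block diagonal, with one block for each branch.

\subsection{Different Graphs with Identical PPMI Matrices}

\begin{theorem}[Tightness]\label{thm:pairs}
For every integer $s\ge1$ and every $w\in\{1,3,7,15,\dots\}$ there are connected, non-bipartite simple graphs $G$ and $G'$ with the same degrees, $\Delta=\Theta(s)$ and $v_G=\Theta(w\Delta^2)$, such that:
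\begin{enumerate}
\item[(a)] $M_T(G)=M_T(G')$ for all $T\ge w$, and in particular for all $T\ge52\,v_G/\Delta^2$;
\item[(b)] under every bijection of their nodes, $G$ and $G'$ differ in at least $s^2/4$ pairs.
\end{enumerate}
\end{theorem}

For $w=1$, the matrices agree for every window, and $s^2/4$ is a constant fraction of the number of edges. Without clipping, $K_T$ and the degrees would tell $G$ and $G'$ apart for every odd $T$, since $f_T$ is then injective on $[-1,1]$.

\begin{proof}
Let $\Gamma$ be the $4\times4$ rook's graph for $G$, and the Shrikhande graph for $G'$. Both are strongly regular with parameters $(16,6,2,2)$, and only the first contains a $4$-clique. Take $25$ disjoint copies of $\Gamma$, replace each node by a class of $s$ non-adjacent twins, and let $H$ be the complement of the result. It has $h=400s$ nodes and is regular of degree $r=h-c$, where $c=6s+1$. Join each hub to the roots of $\ell=100h$ complete binary trees with $w$ nodes each. Then $\Delta=\ell+r\le101h$ and $v_G=h(2\ell w+r)\ge200h^2w$, so $w\le52\,v_G/\Delta^2$.

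\emph{The walk on $H$.} Let $J$ denote an all-ones matrix, and let $Y=I+I_{25}\otimes A_\Gamma\otimes J_s$. This is a $0/1$ matrix with row sums $c$. The transition matrix of $H$ is $P_H=(J-Y)/r$, and
\[
P_H^j=J/h+(-1/r)^j\,(Y^j-c^jJ/h).
\]
By strong regularity, $P_H^j(a,a)$ depends neither on $a$ nor on the choice of $\Gamma$. Put $\epsilon=c/r<1/50$. For $j\ge1$ the entries of $Y^j$ lie in $[0,c^{j-1}]$. Hence $hP_H^j(a,b)\le1+\eta_j$, where $\eta_j=\epsilon^j$ for odd $j$ and $\eta_j=(1+\epsilon)\epsilon^{j-1}$ for even $j$. These errors satisfy $\sum_{j\ge1}\eta_j<1/20$.

\emph{Pairs within a branch.} Write a node as $(a,x)$, where $a$ is its hub and $x$ is its position in the branch. The position $\xi_t$ of the walk is itself a random walk on one branch, with a loop of weight $r$ at the hub. Call a use of the loop a \emph{jump}, and let $j_t$ be the number of jumps up to time $t$. At each jump the hub coordinate takes an independent step in $H$. Thus
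\begin{equation}\label{eq:product}
P^t\bigl((a,x),(b,y)\bigr)=\E_x\bigl[P_H^{j_t}(a,b)\,\mathbf 1\{\xi_t=y\}\bigr].
\end{equation}
Taking $a=b$ shows that $G$ and $G'$ have the same entries of $K_T$ within each branch. By \eqref{eq:cross}, part (a) follows once we show that $K_T(a,b)\le1$ for distinct hubs $a,b$.

\emph{Pairs of hubs.} Start $\xi$ at the hub. Its mean return time is $\mu=v_G/(h\Delta)\in[w,2w]$. Let $V_j$ be the expected number of times $t\in[0,T]$ at which $\xi_t$ is the hub and $j_t=j$, and let $V=\sum_jV_j$. By \eqref{eq:product},
\begin{equation}\label{eq:hubs}
K_T(a,b)=\frac\mu T\sum_{j\ge1}hP_H^j(a,b)\,V_j.
\end{equation}
Restarting the walk at its $j$-th jump gives $V_j\le V_0$. A first jump occurs by time $T$ with probability at most $(r/\Delta)V_0$, so restarting there gives
\begin{equation}\label{eq:jump}
V-V_0\le(r/\Delta)\,V_0V.
\end{equation}
As $r/\Delta\le1/100$, we get $V_0\ge V/(1+V/100)$. With $z=T/\mu$, \eqref{eq:hubs} now yields
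\[
zK_T(a,b)\le V-V_0+\frac{V_0}{20}\le V-\frac{0.95\,V}{1+V/100}.
\]
The right side increases with $V$, so it remains to bound $V$.

From a tree node whose subtree has $m$ nodes, the mean time to reach its parent is $2m-1$. Summing along a path, the mean time to reach the hub from any position is at most $4w-1$. By Wald's identity, $\mu V$ is the mean time of the first visit to the hub after time $T$. So $\mu V\le T+4w$, and $V\le z+4$. For $T\ge w$ we have $z\ge1/2$, and hence
\[
zK_T(a,b)\le z+4-\frac{0.95\cdot4.5}{1.045}<z.
\]
This proves (a).

\emph{Edit distance.} A $4$-clique of the rook's graph gives four classes of $s$ hubs in $G$ with no edges between different classes. Fix a bijection from $G$ to $G'$. Non-hubs have degree at most $3$. So if more than $s/2$ of these hubs are sent to non-hubs, then at least $s(\Delta-3)/4\ge s^2$ pairs differ. Otherwise, choose in each class $m=\lceil s/2\rceil$ hubs that are sent to hubs. Any four hubs of $G'$ span an edge, because the Shrikhande graph has no $4$-clique. Each of the $m^4$ transversals of the chosen sets therefore contains a differing pair. A pair lies in $m^2$ transversals, so at least $m^2\ge s^2/4$ pairs differ.
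\end{proof}

\spara{Conductances below $1/T$.} The additive term in Theorem~\ref{thm:cuts} is needed. Given $T$, let $H$ consist of two $s$-cliques joined by a perfect matching, so that $h=2s$ and $r=s$. Attach $8hT$ leaves to each hub. Now $\mu\le2$, $V\le2T$, and $P_H^j(a,b)\le1/r$ for $j\ge1$. By \eqref{eq:hubs} and \eqref{eq:jump}, $K_T(a,b)\le8hT/\Delta<1$. Since $H$ is vertex-transitive, \eqref{eq:product} shows that $M_T$ is unchanged if we relabel $H$ and keep the branches in place. The branches of one clique form a set of conductance $\Theta(1/(sT))$. After half of the hubs are exchanged between the cliques, the same set has conductance $\Theta(1/T)$.

\subsection{Hardness of Exact Inversion}

When all pairs of hubs are clipped, the surviving entries still record return probabilities, and these constrain the hidden graph $H$. Appendix~\ref{app:hard} encodes a packing problem in these constraints.

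\begin{theorem}[Exact Inversion Is Hard]\label{thm:hard}
Fix $T\ge4$. Given positive integers $d_1,\dots,d_n$ and a rational matrix $Q$, it is NP-complete to decide whether some simple graph with these degrees has $M_T=\log Q$, entrywise. The same holds if the graph must be connected and non-bipartite.
\end{theorem}

For odd $T$ this hardness is due to clipping alone. Given the unclipped $K_T$ and the degrees, the only candidate is $N=f_T^{-1}\bigl(\frac{T}{v_G}D^{1/2}K_TD^{1/2}\bigr)$, from which $A$ can be computed, rounded and checked.

\section{Conclusion}

For simple graphs with known degrees and odd windows, clipping erases nothing while $T<v_G/\Delta^2$. A constant factor beyond this point, it erases $\Theta(\Delta^2)$ edges in the worst case, and the loss does not grow further with the window or the graph. A convex program attains this accuracy, although finding an exact preimage is NP-hard for $T\ge4$. We have not optimized the constants.

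Theorem~\ref{thm:pairs} applies to NetMF in every dimension, but our recovery guarantees use the whole PPMI matrix and do not cover its low-rank truncations. Two further questions remain open. Can the degrees be dropped from the input? And for simple graphs, can the eigenvalue condition for even windows be removed?

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $F=F_T$, $B=N-N_S$ and $m=T+1$, which is even. Subtracting $\Pi$ from $N$ moves one eigenvalue from $1$ to $0$, so $\tr F(N-\Pi)=\tr F(N)-F(1)$. Hence
\begin{equation}\label{eq:split}
\Div_F(B\,\|\,N)-\ip{N_S}{X_T}=F(1)-\bigl[\tr F(B)-\tr F(B-\Pi)\bigr]-\bigl[\tr F(N)-\tr F(B)\bigr].
\end{equation}
We have $F(1)\le\log m$, and the two brackets must cancel this logarithm. Informally, the first is large if the walk takes a long time to cross $S$, and the second is large if it crosses $S$ early.

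Let $q_t=u^\top B^tu$. This is the probability that a stationary walk avoids $S$ for $t$ steps. Since $B\ge0$ and $Bu\le u$, we have $1=q_0\ge q_1\ge\dots\ge0$. Put
\[
\alpha=\frac m{m+1},\qquad\kappa=1+\alpha\,u^\top(I-\alpha B)^{-1}u=1+\sum_{t\ge0}\alpha^{t+1}q_t\ \ge\ \frac53.
\]

\spara{The first bracket.} The ordered eigenvalues of $B-\Pi$ and $B$ interlace. So the intervals $[\lambda_a(B-\Pi),\lambda_a(B)]$ have disjoint interiors, and their union $\mathcal I\subseteq[-1,1]$ has length $\tr\Pi=1$. For any smooth $g$,
\[
\tr g(B)-\tr g(B-\Pi)=\int_{\mathcal I}g'(x)\,dx.
\]
Take $g(x)=-\log(1-\alpha x)$, for which $g'(x)=1/(1+1/m-x)$. By the matrix determinant lemma, the left side is $\log\kappa$. On $[0,1]$, \eqref{eq:geom} gives $1+f_T\ge g'$. On $[-1,0]$, we have $1+f_T(x)=(1-x^m)/(1-x)\ge g'(x)-x^m$. Therefore
\begin{equation}\label{eq:first}
\tr F(B)-\tr F(B-\Pi)=\int_{\mathcal I}f_T(x)\,dx\ge\log\kappa-1-\frac1{m+1}\ge\log\kappa-\frac43.
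\end{equation}

\spara{The second bracket.} It equals $\sum_{r=2}^mb_r/r$, where $b_r=\tr N^r-\tr B^r\ge0$ is the weight of the closed walks of length $r$ that use $S$. Note that $b_2=\norm{N_S}_F^2$. The matrices $Y=N^t+N^{t+1}$ and $Y'=B^t+B^{t+1}$ satisfy $Y\ge Y'\ge0$ entrywise. Thus
\[
b_{2t}+2b_{2t+1}+b_{2t+2}=\norm{Y}_F^2-\norm{Y'}_F^2\ge\norm{Y-Y'}_F^2\ge\bigl(u^\top(Y-Y')u\bigr)^2\ge4(1-q_t)^2.
\]
Multiply by $1/(4(t+1))$ and sum over $1\le t\le m/2-1$. On the left, each $b_r$ receives a coefficient of at most $1/r$, and $b_2$ receives at most $1/8$. So
\[
\tr F(N)-\tr F(B)\ge\frac38\norm{N_S}_F^2+\sum_{t=1}^{m/2-1}\frac{(1-q_t)^2}{t+1}.
\]
For $t$ in this range, the monotonicity of $q$, the AM--GM inequality and $\alpha^m\ge1/e$ give
\[
\kappa\ge q_t\sum_{s=0}^{t+1}\alpha^s\ge q_t\,(t+2)\,\alpha^{(t+1)/2}\ge q_t\,(t+2)\,e^{-1/4}.
\]
That is, $q_t\le\beta/(t+2)$ with $\beta=e^{1/4}\kappa>2$. Comparing the $t$-th term with an integral over $[t+1,t+2]$,
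\[
\sum_{t=1}^{m/2-1}\frac{(1-q_t)^2}{t+1}\ge\int_2^{m/2+1}\Bigl(1-\frac\beta y\Bigr)_+^2\frac{dy}y\ge\log\frac{m/2+1}{\beta}-\frac32.
\]
To check the last step, put $\zeta=\beta/(m/2+1)$. If $\zeta>1$, the right side is negative. If $\zeta\le1$, the integral equals $\log(1/\zeta)-\frac32+2\zeta-\zeta^2/2$. We conclude that
\begin{equation}\label{eq:second}
\tr F(N)-\tr F(B)\ge\frac38\norm{N_S}_F^2+\log\frac m2-\log\kappa-\frac74.
\end{equation}

Substitute \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}. Both $\log m$ and $\log\kappa$ cancel, and
\[
\Div_F(B\,\|\,N)-\ip{N_S}{X_T}+\frac38\norm{N_S}_F^2\le\log2+\frac43+\frac74<4.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

The graph is a certificate, so the problem is in NP. We reduce from \textsc{3-Partition}. Its input is $3p$ items of positive integer sizes $s_1,\dots,s_{3p}$ with sum $pb$. An \emph{assignment} places three items in each of $p$ bins, and the \emph{load} of a bin is the sum of its three sizes. Deciding whether all loads can equal $b$ is NP-complete even for sizes written in unary \citep{garey}. We may assume that $p\ge3$ and, after adding a constant to all sizes, that $pb>2T$. Let $R=\lfloor T/2\rfloor\ge2$.

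\spara{The graph of an assignment.} Hubs have levels $0,\dots,R$. The $p$ bins are hubs of level $0$, and they form a clique. Item $i$ is a path of hubs of levels $1,\dots,R-1$. The first hub of the path is joined to the item's bin, and the last is joined to $s_i$ private hubs of level $R$. The number $h$ of hubs, and the number $r_a$ of hubs adjacent to hub $a$, do not depend on the assignment. Put
\[
\omega=4(2h)^T,\qquad\gamma=(2R+1)^{R+1},\qquad\delta_c=\omega^{\gamma+(2R+1)^c}\quad(0\le c\le R).
\]
Attach leaves to each hub of level $c$ until its degree is $\delta_c$. This fixes the degrees and the branches. For fixed $T$ the graph has polynomial size. It is connected and non-bipartite, and $2T\delta_R<v_G\le2h\delta_R$.

\spara{Return polynomials.} Consider any simple graph on the hubs with degrees $r_a$, with the same leaves attached. Write $x_c=1/\delta_c$. A closed walk from a hub consists of steps between hubs and two-step excursions to leaves. At a hub $a$ of level $c$, a given step has probability $x_c$, and an excursion has total probability $1-r_ax_c$. So $P^t(a,a)=g_{a,t}(x_0,\dots,x_R)$ for an integer polynomial $g_{a,t}$ of degree at most $t$. By induction on the length of the walk, the absolute values of its coefficients sum to at most $(2h)^t$.

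Distinct monomials of degree at most $2R$ evaluate to distinct powers of $1/\omega$, as one sees by reading the exponent modulo $\gamma$ in base $2R+1$. Since $\omega=4(2h)^T$, two integer polynomials of degree at most $2R$ that obey the coefficient bound and have the same value are identical.

Now let the graph come from an assignment, and let $t\le T\le2R+1$. The subgraph on levels $0,\dots,R-1$ looks the same from all hubs of a given level, for all assignments. The size $s_i$ affects a walk only if the walk reaches a leaf or a level-$R$ neighbor of the last hub of item $i$. Such a node is at distance $R$ from the bin of $i$, and at distance more than $R$ from the other bins and from the hubs of other items. A closed walk of length at most $2R+1$ from the bin can reach it only by going straight there and back, because the graph has no odd cycle outside the clique of bins. These walks have total weight
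\[
x_0\cdots x_{R-2}\,\bigl(s_ix_{R-1}x_R+1-(s_i+1)x_{R-1}\bigr)\,x_{R-1}\cdots x_1.
\]
Consequently, $g_{a,t}$ does not depend on the assignment when $a$ is not a bin. When $a$ is a bin, $g_{a,t}$ depends neither on $a$ nor on the assignment, except that $g_{a,2R}$ has the additional term
\begin{equation}\label{eq:load}
\mathrm{load}(a)\cdot x_0x_1^2\cdots x_{R-1}^2\,(x_R-1).
\end{equation}
Let $g^*_{a,t}$ be the integer polynomial obtained by setting every load to $b$. For a bin, it is the average of $g_{a,t}$ over the bins of an arbitrary assignment. So it can be computed in polynomial time, and it obeys the coefficient bound.

\spara{The instance.} If $y$ and $y'$ are leaves of hub $a$, possibly equal, then $K_T(a,a)$, $K_T(y,a)$ and $K_T(y,y')$ are respectively $v_G/(Td_a)$ times
\begin{equation}\label{eq:three}
\sum_{t=1}^TP^t(a,a),\qquad\sum_{t=0}^{T-1}P^t(a,a),\qquad\sum_{t=0}^{T-2}P^t(a,a).
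\end{equation}
Define $Q$ within each branch by these formulas, with the value of $g^*_{a,t}$ in place of $P^t(a,a)$. These entries exceed $1$, because the term $t=2$ is at least $1-h/d_a\ge1/2$ and $v_G>2Td_a$. Set all other entries of $Q$ to $1$.

\spara{A packing gives a graph.} Take the graph of an assignment in which all loads are $b$. Then $K_T=Q$ within branches. A walk from hub $a$ leaves its branch within $T$ steps with probability at most $Th/d_a$. So for distinct hubs $a$ and $a'$,
\[
K_T(a,a')\le\frac{v_G\,Th}{d_ad_{a'}}\le\frac{2Th^2\delta_R}{\delta_0^2}\le\frac{2Th^2}{\omega^2}<1.
\]
By \eqref{eq:cross}, all pairs in different branches are clipped. Hence $M_T=\log Q$.

\spara{A graph gives a packing.} Suppose that a simple graph has the given degrees and $M_T=\log Q$. Let $y$ be a node of degree $1$ in the block of $Q$ that belongs to hub $a$, and let $y'$ be its neighbor. Then $K_T(y,y')\ge v_G/(Td_{y'})>1$, so $y'$ is in the same block. It cannot have degree $1$, since then $K_T(y,y')\ge v_G/T>v_G/d_a\ge Q(y,y')$. So $y'=a$. The graph therefore has the intended branches, and its hubs induce a graph $H'$ with degrees $r_a$.

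The differences of the sums in \eqref{eq:three} determine $P^t(a,a)$ for $t=T-1$ and $t=T$, and one of these values of $t$ is $2R$. Thus the polynomial $g_{a,2R}$ of $H'$ has the same value as $g^*_{a,2R}$, and the two are identical.

Let $a$ have level $c$, and let $c'\ne c$. The monomial $x_cx_{c'}$ arises only from walks that step to a neighbor of level $c'$ and back, and otherwise make $R-1$ excursions. These can be placed before, between or after the two steps in $\binom{R+1}2$ ways. So its coefficient in $g_{a,2R}$ is $\binom{R+1}2$ times the number of neighbors of $a$ of level $c'$. Each hub of $H'$ therefore has the intended number of neighbors at every other level and, as $r_a$ is known, at its own level too.

It follows that the bins form a clique and that three disjoint paths descend from each bin. Each path ends at the last hub of some item $i$, which has $s_i$ private neighbors of level $R$. Up to a relabeling within levels, $H'$ is the hub graph of an assignment. Comparing the terms \eqref{eq:load} shows that every load of this assignment is $b$.\qed

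\end{document}
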